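\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{deff}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\la}{\lambda}
\newcommand{\ze}{\zeta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ha}{\mathcal{H}^2}
\newcommand{\Fa}{\mathfrak{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rev}{rev}

\begin{document}

\title{A Sharp Factor of Two for Block Full Rank Linearizations\\ of Convex Families of Matrix Functions on a Continuum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
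A block full rank pencil has two blocks $K_1,K_2$ that determine rational bases and a block $M$ that holds coefficients. We study the cost of keeping $K_1$ and $K_2$ fixed throughout a family of nonlinear eigenvalue problems. Consider a bounded convex family of $n\times n$ matrix functions on a plane continuum with connected complement. Suppose that each member is within $\eps$ of the transfer function of some linear system matrix of size $n+d$, chosen freely for that member. We prove that a single pair $K_1,K_2$ then yields pencils of size at most $n+2d$ with error $O(d^3\eps)$ for the whole family. With error $O(d^6\eps)$, the block $M$ can be taken linear in at most $2d+2$ function values. The constants are absolute. Examples on the unit disk show that $2d$ cannot be replaced by $2d-1$, whatever factor is allowed in the error, and that no bound depending only on $d$ holds for one-sided pencils such as the CORK linearizations.
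\end{abstract}

\noindent\textbf{AMS classification:} 65F15, 15A22, 41A20, 47B35, 93B20

\section{Introduction}

A nonlinear eigenvalue problem (NLEP) asks for the points of a target set $\Sigma\subset\C$ at which an $n\times n$ matrix function $F(\la)$ is singular \cite{GuTi}. A standard method replaces $F(\la)$ by a rational matrix $R(\la)$, and then $R(\la)$ by a pencil \cite{nleigs,automatic,SuBai}. The error $\|F-R\|_\Sigma$ bounds the residual of every normalized eigenpair of $R(\la)$ in $\Sigma$. One would like the smallest pencil compatible with a given error.

For one rational matrix, realization theory settles the size. A linear system matrix with transfer function $R(\la)$ has size at least $n+\nu(R)$, where $\nu(R)$ is a count of poles that we call the order, and equality holds under minimality conditions \cite{Rosen,DQV}. To make this size as small as possible, the poles of $R(\la)$ and their directions must be optimized for each $F(\la)$.

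The block full rank pencils of Dopico, Marcaida, Quintana and Van Dooren \cite{local,BFR},
\begin{equation}\label{eq:L}
L(\la)=\begin{bmatrix}M(\la)&K_2(\la)^T\\ K_1(\la)&0\end{bmatrix},
\end{equation}
offer another possibility. They linearize $N_2(\la)M(\la)N_1(\la)^T$, where $N_i(\la)$ is a rational basis dual to $K_i(\la)$. For a family of NLEPs one can therefore fix $K_1$ and $K_2$ and let only $M$ vary. A typical family is given by the split form $\sum_i(C_i-\la D_i)g_i(\la)$, with coefficients ranging over a convex set. The CORK pencils of \cite{automatic}, analyzed in \cite[Section 4]{BFR}, have the form \eqref{eq:L} with $K_2$ empty. Their size involves either a sum over the nonlinear terms or the product of $n$ and the degree of a common denominator. This raises the question of how close fixed blocks $K_1,K_2$ can come to individually optimized pencils.

Our main result, Theorem \ref{th:main}, answers this question for bounded convex families on a continuum with connected complement. If order $d$ gives error $\eps$ for each member, then one pair $K_1,K_2$ gives size at most $n+2d$ and error $O(d^3\eps)$ for all members. The constant does not depend on $n$, on the number of parameters or on $\Sigma$. The pencils can be chosen minimal, so that they also contain the pole information sought in \cite{BFR}. Read as a lower bound, the theorem says that adapting the poles to each problem, even discontinuously, can at most halve the order, up to a polynomial factor in the error. We also prove that $2d$ is optimal for every $d$, and that the theorem fails without convexity or if one of the blocks $K_i$ is required to be empty.

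Two earlier lines of work are close to this result. The first is algebraic. Flanders \cite{Flanders} showed that all matrices in a linear space map the kernel of a member of maximal rank into its range. This is the source of the factor two between rank and noncommutative rank \cite{FR}, which is asymptotically sharp \cite{DM}. The size bound in our theorem reduces to Flanders' lemma when the error is zero and $F(\la)=\la^2X$, with $X$ in the unit ball of a linear space. The second line is analytic. For many scalar functions, free poles are known to double the rate of convergence of standard approximations with preassigned poles \cite{Rakhmanov,TNW,two}. Approximation with a common denominator is studied in \cite{GG,ZZ}, and a comparison theorem for a family of functions related to the exponential is given in \cite{XZ}. We know of no published comparison that covers general convex families of matrix functions.

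Our tools have classical origins. We use Hankel operators as in \cite{AAK,Glover,Peller}, transplanted to $\Sigma$ by the Faber transform as in \cite{Ellacott}. The blocks $K_i$ come from a single member of the family, selected by a variant of the maximal volume principle \cite{GT}.

Section \ref{sec:pre} collects preliminary material. Section \ref{sec:main} contains the main theorem and its proof. Section \ref{sec:low} gives the lower bounds and their consequences for the pencils in \cite{automatic}. Section \ref{sec:con} summarizes the results and their limitations.

\section{Preliminaries}\label{sec:pre}

We follow \cite[Section 2]{BFR} for polynomial system matrices, minimality, and linearizations in a set and at infinity. In particular, $\rev_gR(\la)=\la^gR(1/\la)$. Matrix norms are spectral norms, $s_1\geq s_2\geq\cdots$ denote singular values, and $\|\cdot\|_1$ is the trace norm. The letter $c$ denotes absolute constants, not always the same.

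Throughout, $\Sigma\subset\C$ is compact and connected, has more than one point, and has connected complement. Let $\cR$ be the space of $n\times n$ rational matrices without poles in $\Sigma$. Let $\mathcal A$ be its closure in the norm $\|F\|_\Sigma=\max_{\la\in\Sigma}\|F(\la)\|$. By Mergelyan's theorem, $\mathcal A$ consists of the matrix functions that are continuous on $\Sigma$ and holomorphic in its interior.

Let $\delta_\mu(R)$ be the sum of the pole partial multiplicities of $R$ at $\mu$. The \emph{order} of $R$ is
\[
\nu(R):=\sum_{\mu\in\C}\delta_\mu(R)+\delta_0(\rev_1R).
\]
This is the McMillan degree, modified at infinity so that pencils have order zero. The following standard facts relate it to the size of linearizations.

\begin{lem}\label{lem:order}
Let $R$ be an $n\times n$ rational matrix.
\begin{itemize}
\item[\rm(a)] If $R$ is the transfer function of a linear system matrix of size $n+d$, then $\nu(R)\leq d$. If $\nu(R)=d$, the system matrix is minimal in $\C$ and its $1$-reversal is minimal at $0$.
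\item[\rm(b)] If $R$ is regular and a pencil of size $n+d$ is a linearization of $R$ in $\C$ and at $\infty$ of grade $g\geq1$, then $\nu(R)\leq d$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $A(\la)$ be the state matrix. At a point $\mu$ of minimality, $\delta_\mu(R)$ is the multiplicity of $\mu$ as a zero of $\det A$ \cite[Theorem 2.2]{BFR}. At any other point, a constant transformation makes one state row or column of the system matrix divisible by $\la-\mu$. Removing this factor preserves $R$ and lowers the multiplicity. Repeating this step shows that $\delta_\mu(R)$ is strictly smaller than the original multiplicity. The same argument applies to the reversal at $0$, and all these multiplicities add up to $d$.

(b) The $n+d$ eigenvalues of the pencil are the finite zeros of $R$ and the zeros of $\rev_gR$ at $0$. Counting the zeros and poles of $\det R$ gives
\[
n+d=\sum_{\mu\in\C}\delta_\mu(R)+\delta_0(\rev_gR)+gn.
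\]
Now use $\delta_0(\rev_1R)\leq\delta_0(\rev_gR)+(g-1)n$.
\end{proof}

We use dual bases whose first block is the identity. This corresponds to the condition $f_0\equiv1$ for CORK linearizations.

\begin{deff}
For $i=1,2$, let $A_i(\la)$ be a $d_i\times d_i$ pencil invertible in $\Sigma$, and let $B_i(\la)$ be a $d_i\times n$ pencil. Put
\[
K_i:=\begin{bmatrix}-B_i&A_i\end{bmatrix},\qquad
N_i:=\begin{bmatrix}I_n&(A_i^{-1}B_i)^T\end{bmatrix}.
\]
We call $(K_1,K_2)$ a normalized pair of type $(d_1,d_2)$. It is one-sided if $d_1=0$ or $d_2=0$. A rational matrix is represented by the pair if it equals $N_2MN_1^T$ for some pencil $M(\la)$.
\end{deff}

For a normalized pair, the pencil \eqref{eq:L} has size $n+d_1+d_2$. It is a block full rank linearization of $R=N_2MN_1^T$ in $\Sigma$ with empty state matrix \cite[Remark 3.3]{BFR}. It is also a linear system matrix with transfer function $R$, if we take as state matrix its trailing submatrix
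\begin{equation}\label{eq:state}
\begin{bmatrix}M_{22}&A_2^T\\A_1&0\end{bmatrix},
\end{equation}
where $M_{22}$ is the trailing $d_2\times d_1$ block of $M$. To see this, choose a rational matrix $Z$ for which the last $d_2$ rows of $MN_1^T+K_2^TZ$ vanish. Multiplying by $N_2$ shows that its first $n$ rows equal $R$. Thus
$L\left[\begin{smallmatrix}N_1^T\\Z\end{smallmatrix}\right]=\left[\begin{smallmatrix}R\\0\end{smallmatrix}\right]$,
and $R$ is the Schur complement of \eqref{eq:state}.

We turn to Hankel operators. Let $\D$ be the open unit disk. Let $\Ha$ be the Hardy space of $\C^n$-valued functions on $\D$, identified with their sequences of Taylor coefficients. Suppose that a matrix function $G$ is meromorphic in $\D$ with finitely many poles. Write $G^-=\sum_{j\geq1}G_j\ze^{-j}$ for the sum of its principal parts, expanded at infinity, and put $\Gamma(G):=[G_{i+j+1}]_{i,j\geq0}$. For $r<1$ close to $1$,
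\begin{equation}\label{eq:form}
u^T\Gamma(G)v=\frac1{2\pi\mathrm i}\oint_{|\ze|=r}u(\ze)^TG(\ze)v(\ze)\,d\ze,\qquad u,v\in\Ha.
\end{equation}
Hence
\begin{equation}\label{eq:ker}
\ker\Gamma(G)=\{v\in\Ha: Gv\text{ is holomorphic in }\D\}.
\end{equation}
By the local Smith--McMillan forms, $\rank\Gamma(G)$ is the sum of all pole partial multiplicities of $G$. This is Kronecker's theorem.

An $n\times n$ rational matrix $\Theta$ is \emph{inner of degree $k$} if it has no poles in $\overline\D$, is unitary on the unit circle, and $\det\Theta$ has $k$ zeros in $\D$. We use the following form of the Beurling--Lax--Potapov theorem \cite[Chapter 2]{Peller}: the closed subspaces of $\Ha$ of finite codimension $k$ that are invariant under multiplication by $\ze$ are exactly the spaces $\Theta\Ha$ with $\Theta$ inner of degree $k$.

Let $\chi(\ze)=\rho/\ze+\cdots$ map $\D$ conformally onto $(\C\cup\{\infty\})\setminus\Sigma$. For $R\in\cR$, define
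\[
G_R(\ze):=\ze R(\chi(\ze)),\qquad H_R:=\Gamma(G_R).
\]

\begin{lem}\label{lem:hankel}
We have $\rank H_R=\nu(R)$ and $\|H_R\|\leq\|R\|_\Sigma$. The map $R\mapsto G_R^-$ takes $\cR$ onto the strictly proper rational matrices with all their poles in $\D$, and its kernel consists of the pencils.
\end{lem}

\begin{proof}
Partial multiplicities are unchanged by conformal changes of variable and by nonvanishing scalar factors. Near $0$ we have $G_R=\ze\chi\cdot(\rev_1R)(1/\chi)$. This gives the rank and the kernel. The norm bound follows by letting $r\to1$ in \eqref{eq:form}. Finally, any principal part at $\ze_0\neq0$ is produced by a matrix polynomial in $(\la-\chi(\ze_0))^{-1}$, and any principal part at $0$ by a matrix polynomial in $\la$. These terms create no other poles of $G_R$.
\end{proof}

By continuity, $H_F$ is defined and compact for every $F\in\mathcal A$, and $\|H_F\|\leq\|F\|_\Sigma$.

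To return from the disk to $\Sigma$ we use the Faber polynomials $\Phi_j$, defined by
\[
\frac{-\ze\chi'(\ze)}{\chi(\ze)-z}=\sum_{j\geq0}\Phi_j(z)\ze^j,\qquad z\in\Sigma,\ \ze\in\D.
\]
Let $E=\sum_{j\geq1}E_j\ze^{-j}$ be rational with all its poles in $\D$, and choose $R\in\cR$ with $G_R^-=E$. Cauchy's formula on the curve $\chi(\{|\ze|=r\})$ shows that, on $\Sigma$, $R$ differs by a pencil from
\[
\Fa E:=\sum_{j\geq1}E_j\Phi_{j+1}.
\]
Thus $\Fa E\in\cR$ and $G_{\Fa E}^-=E$. We write $\|E\|_\infty$ for the maximum of $\|E\|$ on the unit circle.

Part (a) of the next lemma combines the argument behind Peller's trace class theorem \cite{Peller} with Koebe's distortion theorem; related estimates for Faber transforms of rational functions are due to Pekarskii. Part (b) is classical \cite{KP}. We give proofs to show that the constants are absolute.

\begin{lem}\label{lem:faber}
Let $E$ be as above.
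\begin{itemize}
\item[\rm(a)] Both $\|\Fa E\|_\Sigma$ and $\|E\|_\infty$ are at most $60\max_{\|x\|=\|y\|=1}\|\Gamma(x^TEy)\|_1$, and hence at most $60\|\Gamma(E)\|_1$.
\item[\rm(b)] If $\Sigma$ is convex, then $\|\Fa E\|_\Sigma\leq2\|E\|_\infty$.
\end{itemize}
\end{lem}

\begin{proof}
Fix $z\in\Sigma$. The function $f=\rho/(\chi-z)$ is univalent in $\D$, with $f(0)=0$, $f'(0)=1$ and $\ze f'/f=\sum_j\Phi_j(z)\ze^j$.

(a) The theorems of Koebe and Bieberbach \cite[Chapter 2]{Duren} give $|\ze f'/f|\leq(1+r)/(1-r)$ for $|\ze|=r$, and $|\Phi_1(z)|\leq2$. Put $h(\ze)=\sum_{m\geq0}\Phi_{m+2}(z)\ze^m$. For $r\geq1/2$,
\[
(1-r^2)|h(\ze)|\leq(2+4r-2r^3)/r^2\leq15.
\]
By the maximum principle, $(1-|\ze|^2)|h(\ze)|\leq20$ in all of $\D$.

It suffices to treat scalar $E$. Write a singular value decomposition as $\Gamma(E)=\sum_l\sigma_lu_lv_l^T$, with unit vectors $u_l,v_l$. Then
\[
g:=\sum_l\sigma_l(\ze u_l)'(\ze v_l)'=\sum_{m\geq0}\frac{(m+1)(m+2)(m+3)}6E_{m+1}\ze^m.
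\]
For the normalized area measure $dA$ on $\D$, we have
\begin{gather*}
\int|\ze|^{2m}(1-|\ze|^2)^2\,dA=\frac2{(m+1)(m+2)(m+3)},\\
\int|(\ze u)'|^2(1-|\ze|^2)\,dA=\sum_j\frac{j+1}{j+2}|u_j|^2\leq\|u\|^2.
\end{gather*}
The first identity, followed by the Cauchy--Schwarz inequality and the second, gives
\[
|\Fa E(z)|=3\left|\int h(\bar\ze)g(\ze)(1-|\ze|^2)^2\,dA\right|\leq60\sum_l\sigma_l.
\]
The bound for $\|E\|_\infty$ is the case $\Sigma=\overline\D$, in which $\Fa E(\la)=\la E(1/\la)$.

(b) Since $\Sigma$ is starlike with respect to $z$, the function $f$ is starlike, so $\operatorname{Re}(\ze f'/f)>0$. By Herglotz's theorem there is a probability measure $\sigma$ on the unit circle with $\Phi_j(z)=2\int\omega^{-j}d\sigma(\omega)$ for $j\geq1$. Therefore $\Fa E(z)=2\int\omega^{-1}E(\omega)\,d\sigma(\omega)$.
\end{proof}

\section{Block full rank linearizations of convex families}\label{sec:main}

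We now state the main result. A set is called \emph{circled} if it is invariant under multiplication by complex numbers of modulus one. Given $\cK\subset\mathcal A$ and an integer $d\geq1$, put
\[
\kappa:=\begin{cases}1&\text{if $\Sigma$ is convex,}\\ d&\text{otherwise,}\end{cases}
\qquad
\gamma:=\begin{cases}d\log(2d)&\text{if $\cK$ is circled,}\\ d^2&\text{otherwise.}\end{cases}
\]

\begin{theo}\label{th:main}
Let $\Sigma$ be as in Section \ref{sec:pre}, let $\cK\subset\mathcal A$ be nonempty, bounded and convex, and let $\eps>0$. Assume that for each $F\in\cK$ there is $R\in\cR$ with $\nu(R)\leq d$ and $\|F-R\|_\Sigma\leq\eps$. Then there is a normalized pair of type $(k,k)$, with $k\leq d$, that has the following properties.
\begin{itemize}
\item[\rm(a)] For each $F\in\cK$ there is a pencil $M$ such that
\[
\|F-N_2MN_1^T\|_\Sigma\leq c\,\kappa\gamma\,\eps\leq c\,d^3\eps,
\]
and such that \eqref{eq:L}, with state matrix \eqref{eq:state}, is a linearization of $N_2MN_1^T$ in $\C$ and at $\infty$ of grade $1$.
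\item[\rm(b)] There are points $z_1,\ldots,z_{2k+2}\in\Sigma$ and a linear map from $(F(z_j))_{j}$ to pencils $M_F$ such that, for all $F\in\cK$,
\[
\|F-N_2M_FN_1^T\|_\Sigma\leq c\,d^2\kappa^2\gamma\,\eps\leq c\,d^6\eps.
\]
\end{itemize}
\end{theo}

To express this as a lower bound, consider the best errors with free and with fixed bases:
\[
a_d(\cK):=\sup_{F\in\cK}\ \inf_{\substack{R\in\cR\\ \nu(R)\leq d}}\|F-R\|_\Sigma,
\qquad
b_d(\cK):=\inf_{(K_1,K_2)}\ \sup_{F\in\cK}\ \inf_M\|F-N_2MN_1^T\|_\Sigma.
\]
Here $(K_1,K_2)$ ranges over the normalized pairs with $d_1+d_2\leq d$. By Lemma \ref{lem:order}, $a_d(\cK)$ bounds from below the worst error of any method that produces linear system matrices of size $n+d$ for its approximants. The same holds for strong linearizations of grade $g\geq1$ of regular approximants. Theorem \ref{th:main} immediately gives the following comparison.

\begin{cor}
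For every nonempty bounded convex $\cK\subset\mathcal A$ and every $d\geq1$,
\[
\frac{b_{2d}(\cK)}{c\,d^3}\leq a_d(\cK)\leq b_d(\cK).
\]
In particular, $\limsup_d a_d(\cK)^{1/d}\geq\big(\limsup_d b_d(\cK)^{1/d}\big)^2$.
\end{cor}

The proof has three steps. We first select a member of $\cK$ whose approximate Hankel kernels serve the whole family. We then turn these kernels into blocks $K_1,K_2$. Finally, we project onto the rational matrices that they determine.

\subsection{Selection of one member of the family}

The next lemma is a quantitative form of Flanders' argument. We will use V.~Markov's inequality \cite{Rivlin}: if $\deg p\leq m$, then
\[
\max_{[-1,1]}|p^{(l)}|\leq\frac{m^{2l}}{1\cdot3\cdots(2l-1)}\max_{[-1,1]}|p|.
\]
After a change of interval, the coefficient $p_l$ of $t^l$ in $p(t)$ therefore satisfies
\begin{equation}\label{eq:markov}
|p_l|\leq\frac{(2m)^{2l}}{(2l)!}\max_{[0,1]}|p|\leq\Big(\frac{em}l\Big)^{2l}\max_{[0,1]}|p|.
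\end{equation}

\begin{lem}\label{lem:select}
Let $\mathcal C$ be a nonempty bounded convex set of compact operators on $\Ha$, and let $\eps>0$. Assume that $s_{d+1}(H)\leq\eps$ for all $H\in\mathcal C$. Then some $H_0\in\mathcal C$ has the following property. If $X,Y$ are isometries with $\|H_0X\|\leq\eps$ and $\|Y^*H_0\|\leq\eps$, then
\[
s_l(Y^*HX)\leq32e^2(1+d/l)^2\eps\qquad\text{for all }H\in\mathcal C,\ l\geq1.
\]
If $\mathcal C$ is circled, the bound improves to $32e(1+d/l)\eps$.
\end{lem}

\begin{proof}
Scale so that $\eps=1$. For a compact operator $T$, put
\[
\Psi(T):=\prod_{j\geq1}\max\{1,s_j(T)\}=\max_{U,V}|\det(V^*TU)|.
\]
In the maximum, $U$ and $V$ have the same finite number of orthonormal columns, and the empty determinant is $1$. If $Z=V^*TU$, then $\|\operatorname{adj}Z\|\leq\Psi(T)$. The identity $\det(Z+ab^*)=\det Z+b^*(\operatorname{adj}Z)a$ thus shows that a rank one perturbation of norm at most $1$ changes $\Psi$ by a factor of at most $2$.

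The number $\Psi_*:=\sup_{\mathcal C}\Psi$ is finite, because $\mathcal C$ is bounded and at most $d$ factors exceed $1$. Choose $H_0\in\mathcal C$ with $\Psi(H_0)\geq\Psi_*/2$.

Fix $X,Y,H$ and $l$. Restricting $X$ and $Y$ to the first $l$ right and left singular vectors of $Y^*HX$, we may assume that they have $l$ columns. It then suffices to bound $|\det(Y^*HX)|^{1/l}$. Put
\[
H':=(I-YY^*)H_0(I-XX^*)=H_0-\Delta,
\]
where $\Delta=H_0XX^*+YY^*H_0(I-XX^*)$. The operator $\Delta$ is a sum of at most $2l$ rank one operators of norm at most $1$. Hence
\begin{equation}\label{eq:psi}
\Psi(H')\geq4^{-l}\Psi_*/2,\qquad
\Psi\big((1-t)H'+tH\big)\leq4^l\Psi_*\quad(0\leq t\leq1),
\end{equation}
where the second inequality uses $(1-t)H_0+tH\in\mathcal C$.

Let $U,V$ contain the right and left singular vectors of $H'$ for the singular values greater than $1$. There are $m\leq d$ such values. Since $H'X=0$ and $Y^*H'=0$, both $[U\ X]$ and $[V\ Y]$ have orthonormal columns, and
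\[
[V\ Y]^*H'[U\ X]=\diag(S,0_l),\qquad\det S=\Psi(H').
\]
Consider the polynomial
\[
p(t):=\det\big([V\ Y]^*((1-t)H'+tH)[U\ X]\big),
\]
which has degree at most $d+l$. The last $l$ rows of this matrix are divisible by $t$. Dividing them by $t$ and setting $t=0$ gives $p_l=\Psi(H')\det(Y^*HX)$. By \eqref{eq:markov} and \eqref{eq:psi},
\[
|\det(Y^*HX)|\leq2\cdot16^l\big(e(1+d/l)\big)^{2l}.
\]
This proves the first bound.

If $\mathcal C$ is circled, put $\theta=l/(d+l)$ and form the same determinant with $(1-\theta)H'+\theta wH$. This is a polynomial in $w$, bounded by $4^l\Psi_*$ on $|w|=1$. Its coefficient of $w^l$ is
\[
\theta^l(1-\theta)^m\,\Psi(H')\det(Y^*HX).
\]
Since $(1-\theta)^m\geq(1+l/d)^{-d}\geq e^{-l}$, Cauchy's estimate gives the second bound.
\end{proof}

\subsection{Construction of the blocks $K_1$ and $K_2$}

For inner matrices $\Theta_1,\Theta_2$ of degree $k$, define the linear space
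\begin{equation}\label{eq:S}
\cS:=\{R\in\cR:\ \Theta_2^TG_R\Theta_1\text{ is holomorphic in }\D\}.
\end{equation}

\begin{lem}\label{lem:build}
There is a normalized pair of type $(k,k)$ that represents every element of $\cS$. If $\Theta_1=\Theta_2$, we may take $K_1=K_2$.
\end{lem}

\begin{proof}
Put $P_i=\Theta_i^T\circ\chi^{-1}$. Let $\mu\in(\C\cup\{\infty\})\setminus\Sigma$, with local coordinate $z=\la-\mu$, or $z=1/\la$ if $\mu=\infty$. A principal part at $\mu$ is a polynomial in $1/z$ without constant term.

Let $\mathcal E_{i\mu}$ be the space of principal parts of the vectors $P_i^{-1}w$, where $w$ is holomorphic at $\mu$. By the local Smith form, its dimension is the multiplicity of $\mu$ as a zero of $\det P_i$. For each $i$, these dimensions add up to $k$. The space $\mathcal E_{i\mu}$ is preserved by multiplying by a holomorphic scalar function and taking the principal part. Thus a basis matrix $U_{i\mu}$ of this space satisfies
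\[
zU_{i\mu}=V_{i\mu}+U_{i\mu}J_{i\mu},
\]
where $V_{i\mu}$ and $J_{i\mu}$ are constant and $J_{i\mu}$ is nilpotent. Define
\[
(A_{i\mu},B_{i\mu}):=\begin{cases}
\big((\la-\mu)I-J_{i\mu}^T,\ V_{i\mu}^T\big),&\mu\in\C,\\[2pt]
\big(I-\la J_{i\mu}^T,\ \la V_{i\mu}^T\big),&\mu=\infty.
\end{cases}
\]
Then $A_{i\mu}^{-1}B_{i\mu}=U_{i\mu}^T$. Let $A_i$ be the direct sum of the $A_{i\mu}$, and form $B_i$ by stacking the $B_{i\mu}$. This gives a normalized pair of type $(k,k)$, in which $N_i$ consists of $I_n$ followed by the blocks $U_{i\mu}$.

Let $R\in\cS$. Put $R_\mu=R$ for finite $\mu$ and $R_\infty=R/\la$. Then $R_\mu=P_2^{-1}WP_1^{-T}$ with $W$ holomorphic at $\mu$. So $R_\mu$ is a finite sum of products $v_2v_1^T$, where the principal part of $v_i$ lies in $\mathcal E_{i\mu}$. Split each $v_i$ into its principal and holomorphic parts. By the invariance of $\mathcal E_{i\mu}$, the principal part of $R_\mu$ is
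\[
U_{2\mu}X+YU_{1\mu}^T+U_{2\mu}ZU_{1\mu}^T
\]
for some constant matrices $X,Y,Z$. It therefore equals $N_2M_\mu N_1^T$ with $M_\mu$ constant, and we take $M_\mu=0$ where there is no pole. The difference
\[
R-N_2\Big(\la M_\infty+\sum_{\mu\neq\infty}M_\mu\Big)N_1^T
\]
has no finite poles and is $O(\la)$ at infinity. It is a pencil, and we add it to the leading $n\times n$ block of $M$.
\end{proof}

\subsection{Approximation and minimality}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:hankel}, the set $\mathcal C=\{H_F:F\in\cK\}$ satisfies the hypotheses of Lemma \ref{lem:select}. Let $H_{F_0}$ be the operator selected there. Choose $R_0\in\cR$ with $\|F_0-R_0\|_\Sigma\leq\eps$ and $k:=\nu(R_0)\leq d$. By \eqref{eq:ker}, there are inner matrices of degree $k$ such that
\[
\ker H_{R_0}=\Theta_1\Ha,\qquad\ker H_{R_0}^T=\Theta_2\Ha.
\]
Let $X$ be the matrix of multiplication by $\Theta_1$ on $\Ha$. Let $Y$ be the entrywise conjugate of the matrix of multiplication by $\Theta_2$. Both are isometries, and $H_{R_0}X=0$, $Y^*H_{R_0}=0$. Consequently,
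\[
\|H_{F_0}X\|\leq\eps,\qquad\|Y^*H_{F_0}\|\leq\eps.
\]
Take $\cS$ as in \eqref{eq:S}, and take the pair given by Lemma \ref{lem:build}. By Lemma \ref{lem:order}(a), the elements of $\cS$ have order at most $2k$.

For $R\in\cR$, define
\[
W_R:=(\Theta_2^TG_R\Theta_1)^-,\qquad
E_R:=\Theta_2^{-T}W_R\Theta_1^{-1},\qquad
\Pi R:=R-\Fa E_R.
\]
The matrix $\Theta_i(\ze)^{-1}=\Theta_i(1/\bar\ze)^*$ is holomorphic for $|\ze|\geq1$, including at infinity. So $E_R$ is strictly proper with all its poles in $\D$, and $\Pi R$ is well defined. Since $G_{\Fa E_R}-E_R$ is holomorphic in $\D$, we have $\Pi R\in\cS$. Also, $W_R=0$ for $R\in\cS$. Thus $\Pi$ is a linear projection of $\cR$ onto $\cS$. By \eqref{eq:form} and the unitarity of $\Theta_i$ on the circle,
\begin{equation}\label{eq:W}
\Gamma(W_R)=Y^*H_RX,\qquad\|\Gamma(E_R)\|\leq\|E_R\|_\infty=\|W_R\|_\infty.
\end{equation}

(a) Let $F\in\cK$, and let $R$ be an approximant as in the hypothesis. The operator $\Gamma(W_R)$ has rank at most $d$ and differs from $Y^*H_FX$ by at most $\eps$ in norm. Lemmas \ref{lem:faber}(a) and \ref{lem:select} give
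\[
\|W_R\|_\infty\leq60\sum_{l=1}^d\big(s_l(Y^*H_FX)+\eps\big)\leq c\,\gamma\eps.
\]
If $\Sigma$ is convex, Lemma \ref{lem:faber}(b) gives $\|R-\Pi R\|_\Sigma\leq2\|W_R\|_\infty$. In general, $\Gamma(E_R)=H_R-H_{\Pi R}$ has rank at most $3d$. Then Lemma \ref{lem:faber}(a) and \eqref{eq:W} give $\|R-\Pi R\|_\Sigma\leq180d\|W_R\|_\infty$. In both cases,
\begin{equation}\label{eq:dist}
\|F-\Pi R\|_\Sigma\leq c\,\kappa\gamma\eps.
\end{equation}

To obtain minimality, put $R^\sharp=\Fa\big((\Theta_2^{-T}\Theta_1^{-1})^-\big)\in\cS$. The kernel of $H_{R^\sharp}$ is $\Theta_1\Theta_2^T\Ha$, so this operator has a nonzero minor of order $2k$. The corresponding minor of $H_{\Pi R}+tH_{R^\sharp}$ is a nonzero polynomial in $t$. Hence $\Pi R+tR^\sharp$ has order $2k$ for all but finitely many $t$. Choose such a $t$ with $\|tR^\sharp\|_\Sigma\leq\eps$, and write $\Pi R+tR^\sharp=N_2MN_1^T$. (If $k=0$, add a small pencil if necessary to make $M$ nonconstant.) The state matrix \eqref{eq:state} has size $2k$. By Lemma \ref{lem:order}(a), \eqref{eq:L} is minimal in $\C$ and its reversal is minimal at $0$. It is therefore a linearization of its transfer function in $\C$ and at $\infty$ of grade $1$.

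(b) Put $\beta=\det\Theta_1\det\Theta_2$, which has $2k$ zeros in $\D$. Let $\cT$ be the space of scalar rational functions $r$ without poles in $\Sigma$ for which $\beta G_r$ is holomorphic in $\D$. By Lemma \ref{lem:hankel}, $\dim\cT=2k+2$. By Cramer's rule, $\cS\subset\cT^{n\times n}$.

We first bound $\Pi$ on $\cT^{n\times n}$. If $R\in\cT^{n\times n}$, then $\beta W_R$ is holomorphic in $\D$. So is $\beta E_R$, because $E_R=G^-_{R-\Pi R}$. Thus $\Gamma(x^TW_Ry)$ and $\Gamma(x^TE_Ry)$ have rank at most $2k$ for all constant vectors $x,y$. Lemma \ref{lem:faber} and \eqref{eq:W} yield
\[
\|W_R\|_\infty\leq120d\|R\|_\Sigma,\qquad
\|R-\Pi R\|_\Sigma\leq120\kappa\|W_R\|_\infty.
\]

Now choose $z_1,\ldots,z_{2k+2}\in\Sigma$ to maximize the modulus of the interpolation determinant of a basis of $\cT$. The associated Lagrange functions $\ell_j\in\cT$ satisfy $|\ell_j|\leq1$ on $\Sigma$. Hence
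\[
\Lambda F:=\Pi\Big(\sum_jF(z_j)\ell_j\Big)
\]
is a linear projection of $\mathcal A$ onto $\cS$ of norm at most $c\,d^2\kappa$. Therefore $\|F-\Lambda F\|_\Sigma\leq c\,d^2\kappa\operatorname{dist}(F,\cS)$, and \eqref{eq:dist} gives the required bound. To obtain $M_F$, choose a representing pencil for each element of a basis of $\cS$ and extend linearly.
\end{proof}

\begin{rem}\rm
Suppose that $F^T=F$ for all $F\in\cK$. Then $H_{F_0}^T=H_{F_0}$, so the proof works with $\Theta_2:=\Theta_1$, even if $R_0$ is not symmetric. This gives $K_1=K_2$, and replacing $M$ by $(M+M^T)/2$ does not increase the error. Both error bounds in Theorem \ref{th:main} are then attained by symmetric pencils.
\end{rem}

\section{Lower bounds and the pencils in \cite{automatic}}\label{sec:low}

In this section we show which parts of Theorem \ref{th:main} cannot be improved. We take $\Sigma=\overline\D$ and $\chi(\ze)=1/\ze$. For $F=\sum_jF_j\la^j$, we then have $H_F=[F_{i+j+2}]_{i,j\geq0}$. All the lower bounds follow from one lemma.

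\begin{lem}\label{lem:test}
For a normalized pair of type $(d_1,d_2)$, there are subspaces $\mathcal M_i\subset\Ha$ of codimension at most $d_i$ such that
\[
\|F-N_2MN_1^T\|_\Sigma\geq|u^TH_Fv|
\]
for all $F\in\mathcal A$, all pencils $M$, and all unit vectors $u\in\mathcal M_2$, $v\in\mathcal M_1$.
\end{lem}

\begin{proof}
Let $\mathcal M_i$ consist of the vectors $v$ for which $N_i(1/\ze)^Tv(\ze)$ is holomorphic in $\D$. The lower block of $N_i(1/\ze)^T$ is $(\rev_1A_i)^{-1}\rev_1B_i$, and $\det\rev_1A_i$ has at most $d_i$ zeros. By the local Smith forms, $\mathcal M_i$ has codimension at most $d_i$.

Put $R=N_2MN_1^T$. Since $\ze M(1/\ze)$ is a polynomial, $u^TG_Rv$ is holomorphic in $\D$. So $u^TH_Rv=0$, and the result follows from $\|H_F-H_R\|\leq\|F-R\|_\Sigma$.
\end{proof}

\subsection{The factor two is optimal}

Fix integers $n,h\geq1$ and distinct points $\tau_1,\ldots,\tau_{2h}\in[-1,1]$. For $0<r\leq1/2$, consider the bounded convex family in split form
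\[
\cK_r:=\Big\{\sum_{i=1}^{2h}C_i\frac{\la^2}{1-r\tau_i\la}:\ C_i=C_i^*\succeq0,\ \sum_iC_i\preceq I_n\Big\}.
\]
The upper bound in the next theorem is the classical moment matching property of block Gauss quadrature.

\begin{theo}\label{th:sharp}
Let $d=nh$. There is $\eta>0$, independent of $r$, such that
\[
a_d(\cK_r)\leq4r^{2h},\qquad b_{2d-1}(\cK_r)\geq\eta\,r^{2h-1}.
\]
Hence no constant $C$, even one depending on $n$ and $d$, gives $b_{2d-1}(\cK)\leq Ca_d(\cK)$ for all bounded convex families $\cK$.
\end{theo}

\begin{proof}
Write $F\in\cK_r$ as $\la^2B^*(I-\la T)^{-1}B$, where $T=\diag(r\tau_iI_n)$ and $B$ is formed by stacking the $C_i^{1/2}$. Then $\|B\|\leq1$ and $\|T\|\leq r$. Let the columns of $Q$ be an orthonormal basis of the column space of $[B\ \ TB\ \cdots\ T^{h-1}B]$. There are at most $d$ of them. Put $\widehat T=Q^*TQ$ and $\widehat B=Q^*B$.

For $j<h$ we have $T^jB=Q\widehat T^j\widehat B$. Since $T$ is Hermitian, it follows that $B^*T^jB=\widehat B^*\widehat T^j\widehat B$ for $j<2h$. The matrix
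\[
R=(\la\widehat B^*)(I-\la\widehat T)^{-1}(\la\widehat B)
\]
has order at most $d$, and $\|F-R\|_\Sigma\leq2\sum_{j\geq2h}r^j\leq4r^{2h}$.

Now take a normalized pair with $d_1+d_2\leq2nh-1$. The polynomial vectors of degree at most $\lfloor d_i/n\rfloor$ form a space of dimension greater than $d_i$. So there are polynomial vectors $u\in\mathcal M_2$ and $v\in\mathcal M_1$ of norm one with $\deg u+\deg v\leq2h-1$.

The matrix polynomial $P(t)=v(t)u(t)^T$ is nonzero. By compactness, it has a coefficient of norm at least $\eta_1$, where $\eta_1>0$ depends only on $n$ and $h$. Then $P(rt)$ has a coefficient of norm at least $\eta_1r^{2h-1}$. Its coefficients are fixed linear combinations of its values at the $2h$ points $\tau_i$. Therefore $\|P(r\tau_i)\|\geq2\eta r^{2h-1}$ for some $i$, with $\eta>0$ independent of $r$ and of the pair.

For a unit vector $x$, the function $F=xx^*\la^2/(1-r\tau_i\la)$ belongs to $\cK_r$, and
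\[
u^TH_Fv=x^*P(r\tau_i)x.
\]
The numerical radius of a matrix is at least half its norm, so Lemma \ref{lem:test} gives the lower bound. The last assertion follows by letting $r\to0$.
\end{proof}

Taking $n=1$ covers every $d\geq1$.

\subsection{One-sided pencils}

The CORK pencil and the trimmed CORK pencil of \cite{automatic}, recalled in \cite[Definitions 4.5 and 4.11]{BFR}, can be partitioned as $\left[\begin{smallmatrix}M\\K_1\end{smallmatrix}\right]$, with $M$ the first block row. Since $f_0\equiv1$, they come from one-sided normalized pairs whenever their state matrices are invertible in $\Sigma$. The next example shows that no other choice of a fixed block $K_1$ makes such pencils competitive for all families.

\begin{example}\rm
Let $s,h\geq1$, $n=(s+1)h$ and $d=2h$. With $e_0,\ldots,e_s$ the standard basis of $\C^{s+1}$, put
\[
C_i=(e_0e_i^T+e_ie_0^T)\otimes I_h,\qquad
\cK=\Big\{\la^2\sum_{i=1}^s\alpha_iC_i:\ \sum_i|\alpha_i|\leq1\Big\}.
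\]
Since $\nu(\la^2X)=\rank X$, every member has order at most $d$. Thus $a_d(\cK)=0$.

Consider a pair of type $(d_1,0)$ with $d_1<n$. Then $\mathcal M_2=\Ha$, and $\mathcal M_1$ contains a constant unit vector $v$. Since $\sum_i\|C_iv\|^2\geq1$, Lemma \ref{lem:test} shows that the error is at least $s^{-1/2}$ for some $F=\la^2C_i$. The type $(0,d_2)$ is treated by transposition.

So a one-sided pair needs $d_1+d_2\geq(s+1)d/2$ to achieve an error below $s^{-1/2}$. By Theorem \ref{th:main}, two-sided pairs with $d_1+d_2\leq2d$ achieve arbitrarily small errors for every $s$.
\end{example}

\subsection{The loss in accuracy and the role of convexity}

\begin{example}\rm
Let $n>2d$ and $\cK=\{\la^2X:\|X\|_1\leq1\}$. Truncating the singular value decomposition of $X$ gives $a_d(\cK)\leq1/(d+1)$. If $d_1+d_2<n$, there are constant unit vectors $u\in\mathcal M_2$ and $v\in\mathcal M_1$. For $X=\bar uv^*$, Lemma \ref{lem:test} gives an error of at least $1$. Hence
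\[
b_{2d}(\cK)\geq1\geq(d+1)\,a_d(\cK).
\]
Here $\Sigma$ is convex and $\cK$ is circled. In this case, the factor $d\log(2d)$ in Theorem \ref{th:main}(a) is therefore optimal up to the logarithm.

The lower bound used only matrices $X$ of rank one. These form a nonconvex subfamily with $a_1=0$ and $b_{n-1}\geq1$. So the convexity of $\cK$ cannot be omitted.
\end{example}

\section{Conclusions}\label{sec:con}

For bounded convex families on a continuum with connected complement, block full rank pencils with fixed $K_1$ and $K_2$ need at most twice the order of individually optimized approximants, up to a factor in the error that is polynomial in the order. The factor two is exact. The bound is independent of the matrix size and of the number of terms in the problem, and it requires both blocks $K_i$.

Our proof uses a conformal map, so it does not cover finite or disconnected target sets, although the theory in \cite{BFR} allows them. We have not given an efficient way to find the selected member $F_0$, nor studied the conditioning of the pencils. We also do not know the best exponents of $d$ in the error bounds, except in Theorem \ref{th:main}(a) for circled families on convex sets.

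\end{document}
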